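# Estimation of a transformation model under a weak signal: An equivalence with testing independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $\Lambda(Y)=m(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and $\Lambda$, $m$ and the error law are all unknown, the transformation is not identified when $m$ is constant. We determine how much signal is needed to estimate it on a compact interval. Let $m$ range over an arbitrary class of centred functions with $nE[m^4(X)]\to0$, and let the error law range over a small neighbourhood of a law with a regular density. We prove that $\Lambda$ can be estimated at a rate $r_n\to0$ if and only if independence of $X$ and $Y$ can be rejected at level $\exp(-c/r_n^2)$. Both implications are explicit reductions. The equivalence can fail if $nE[m^4(X)]$ diverges, however slowly. As an application, take a uniform design on $[0,1]^d$, smooth error densities, and regression functions of Hölder smoothness $s>d/2$ and polynomially small amplitude $\rho$. The minimax rate is then $\min\{1,\ n^{-1/2}\rho^{-1}+n^{-1}\rho^{-2-d/(2s)}\}$. In particular, $\Lambda$ can be estimated consistently in a range where $m$ cannot be estimated with vanishing relative error.

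**Keywords and phrases:** E-value, minimax rate, nonparametric transformation, signal detection, weak identification.

## 1. Introduction

Since Box and Cox (1964), responses have been transformed to obtain a regression with additive errors whose law does not depend on the covariates. If that law is left unspecified, the distribution of the response alone does not determine the transformation. The information has to come from the dependence between the response and the covariates.

We study the model

$$\Lambda(Y)=m(X)+\varepsilon, \tag{1}$$

where $\Lambda$ is an unknown increasing homeomorphism of $\mathbb R$, $X$ has law $P$ on an arbitrary measurable space, and $\varepsilon$ is independent of $X$, with unknown distribution function $F$ and density $f$. Shifting $\Lambda$ if necessary, we take $E[m(X)]=0$ and $F(0)=1/2$. From an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ we estimate

$$\Lambda^\circ(y)=\frac{\Lambda(y)-\Lambda(0)}{\Lambda(1)-\Lambda(0)},\qquad y\in[0,1].$$

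For linear $m$, root-$n$ estimators are due to Horowitz (1996) and Chen (2002). For smooth nonparametric $m$ they are due to Chiappori et al. (2015) and Colling and Van Keilegom (2019). Parametric transformations were estimated by profile likelihood in Linton et al. (2008). Colling and Van Keilegom (2020), which is our starting point, instead project a nonparametric estimator of $\Lambda$ onto the parametric family. Kloodt et al. (2019) use the nonparametric estimator for specification testing.

These results hold a nonconstant $m$ fixed as $n$ grows. The simulations of Colling and Van Keilegom (2020) show that accuracy deteriorates when $m$ becomes less variable, and at $m=0$ identification is lost. How much signal is needed? The existing estimators for nonparametric $m$ first estimate the regression, or derivatives of the conditional distribution function. One might therefore expect that $m$ has to be estimable.

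We show that, for weak signals and regular error laws, $m$ only has to be *detectable*. Suppose that $nE[m^4(X)]\to0$. Any rank test of independence with p-value $\mathsf p$ can be turned into an estimator of $\Lambda^\circ$ with error of order $\{\log(1/\mathsf p)\}^{-1/2}$. Conversely, an estimator with error $r$, locally uniformly in the error law, can be turned into a test of level $\exp(-c/r^2)$. Neither reduction uses smoothness, sparsity, convexity or any other structure of the class of regression functions. To our knowledge, no minimax theory for the transformation in terms of signal strength was available before.

The closest result we know concerns linear regression with $K$ weak instruments. There, consistent estimation is possible exactly when the concentration parameter dominates $\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). This corresponds to one particular class of signals, a sphere in a linear space. Dicker (2014) and Kong and Valiant (2018) estimate the explained variance of a $d$-dimensional linear regression from about $\sqrt d$ observations. Links between detection and recovery are also known for planted models with specified priors (Banks et al., 2018). Expansions around independence are classical in rank theory (Hájek and Šidák, 1967) and were used for transformation models by Doksum (1987). For detection boundaries we refer to Ingster and Suslina (2003).

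Section 2 explains the idea and Section 3 defines the estimators. The main results are in Section 4, three examples are in Section 5, and Section 6 concludes. Assumptions and proofs are collected in Appendix A.

## 2. Main idea of the new estimators

Let $q=f\circ F^{-1}$ be the density-quantile function of the error (Parzen, 1979), and put $T=F\circ\Lambda$. A distribution in model (1) is specified by $(P,m,q,T)$. Since $(F^{-1})'=1/q$,

$$\Lambda^\circ(y)=\mathcal L[q,T](y):=\int_{T(0)}^{T(y)}\frac{du}{q(u)}\Big/\int_{T(0)}^{T(1)}\frac{du}{q(u)}. \tag{2}$$

When $m$ is small, $T$ is close to the distribution function $F_Y$ of $Y$. It therefore suffices to estimate $q$ up to a multiplicative constant. The variable $U=T(Y)$ satisfies

$$\Pr(U\le u\mid X)=F\big(F^{-1}(u)-m(X)\big)=u-m(X)q(u)+O(m^2(X)).$$

Hence, for weights $w_i$ chosen without looking at $U_i$, the sum $\sum_iw_i(u-1_{\{U_i\le u\}})$ is approximately $q(u)\sum_iw_im(X_i)$ plus noise. The weights need not be close to $m$. They need only be slightly correlated with it, because the unknown factor cancels in (2).

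Every test supplies such weights. A test of level $e^{-t}$ can be viewed as a strategy for betting on $U_1,\dots,U_n$ in turn, which multiplies the initial capital by $e^t$ when the test rejects (Shafer, 2021). We show that the capital can only grow that much if the bets are correlated with $m$. The bets are then used as weights.

For the converse, we perturb the responses in a way that changes $\Lambda^\circ$ when there is a signal, but has no effect on their law when there is none. An accurate estimator reveals which case holds. The smaller the perturbation it can see, the smaller the level of the resulting test.

## 3. Definition of the estimators

Let $R_i$ be the rank of $Y_i$, and let $U^*_{(1)}<\dots<U^*_{(n)}$ be the order statistics of an independent uniform sample. Following Bell and Doksum (1965), put $\widetilde U_i=U^*_{(R_i)}$. If $Y$ is continuous and independent of $X$, the $\widetilde U_i$ are i.i.d. uniform and independent of the covariates.

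Let $\mathbf X$ denote $(X_1,\dots,X_n)$, together with any further independent randomization used by a procedure. A *rank test* is a test based on $(\mathbf X,\widetilde U_1,\dots,\widetilde U_n)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(0,1)$.

Given a nonnegative estimator $\widehat q$ of a multiple of $q$, define

$$\widehat\Lambda=\mathcal L\big[\max(\widehat q,c_1\|\widehat q\|),\widehat F_Y\big]. \tag{3}$$

Here $\widehat F_Y$ is the empirical distribution function and $c_1$ is a small constant given in Section A.1. We set $\widehat\Lambda=0$ if (3) is undefined, so $0\le\widehat\Lambda\le1$ always. We use two choices of $\widehat q$.

**The estimator associated with a test.** An *e-value* is a statistic $\mathcal E=\mathcal E(\mathbf X,\widetilde U_1,\dots,\widetilde U_n)\ge0$ with mean at most one when $X\sim P$ and $Y$ is independent of $X$. Examples are $e^t\varphi$ for a rank test $\varphi\in\{0,1\}$ of level $e^{-t}$, and $1/(2\sqrt{\mathsf p})$ for a rank p-value $\mathsf p$ (Vovk and Wang, 2021). For $0\le i\le n$ let

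$$M_i(u_1,\dots,u_i)=1+\int\mathcal E(\mathbf X,u_1,\dots,u_n)\,du_{i+1}\cdots du_n .$$

Define weights $w_i\in L_2(0,1)$ and an estimator $\widehat q$ by

$$w_i=\left\{\frac{M_i(\widetilde U_1,\dots,\widetilde U_{i-1},\,\cdot\,)}{M_{i-1}(\widetilde U_1,\dots,\widetilde U_{i-1})}\right\}^{1/2}-1,\qquad 
\widehat q(u)=\Big\|\sum_{i=1}^nw_i\big(u-1_{\{\widetilde U_i\le u\}}\big)\Big\|.$$

The resulting estimator (3) is denoted by $\widehat\Lambda_{\mathcal E}$.

**The estimator associated with a predictor.** Take $n=2N$, discarding one observation if necessary. Let $w$ be any real function of $x$ fitted on the first half of the sample, with $0<\int w^2dP<\infty$. Compute the $\widetilde U_i$ within the second half, and put

$$S(u)=N^{-1/2}\sum_{i>N}w(X_i)\big(u-1_{\{\widetilde U_i\le u\}}\big),\qquad\widehat q=|S|.$$

The resulting estimator (3) is denoted by $\widehat\Lambda_w$. It resembles a split-sample instrumental variable estimator (Angrist and Krueger, 1995). Once $w$ is given, it needs no smoothing.

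If $\Lambda=\Lambda_{\theta_0}$ belongs to a parametric family, we can project as in Colling and Van Keilegom (2020) and let $\widehat\theta$ minimize $\|\widehat\Lambda-\Lambda_\theta^\circ\|$. If $\|\Lambda^\circ_\theta-\Lambda^\circ_{\theta'}\|\ge c|\theta-\theta'|$, then $|\widehat\theta-\theta_0|\le2c^{-1}\|\widehat\Lambda-\Lambda^\circ\|$. All upper bounds below then carry over to $\widehat\theta$.

## 4. Asymptotic results

### 4.1. Notations and definitions

We write $\|m\|_p$ for the $L_p(P)$-norm, and $\|\widehat\Lambda-\Lambda^\circ\|_\infty$ for the largest error on $[0,1]$. For each $n$, $\mathcal M_n$ is an arbitrary set of pairs $(P,m)$. The covariate space may depend on $n$.

The assumptions are listed in Section A.1. Briefly, (A1) is a regularity condition on the error density, (A2) says that $[0,1]$ lies in the bulk of the distribution of $Y$, and (A3) is the weak signal condition $n\sup_{\mathcal M_n}\|m\|_4^4\to0$. The symbols $o$, $O$, $o_P$ and $O_P$ are uniform over all distributions that satisfy the assumptions in force.

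For $q_*$ satisfying (A1) and $0<\epsilon\le1/2$, define the neighbourhood

$$\mathcal Q_\epsilon=\Big\{q_*(1+g):\ g\in C^2[0,1],\ \max_{j\le2}\sup|g^{(j)}|\le\epsilon\Big\}.$$

Its members satisfy (A1) with common constants. Let $\mathcal P_n(\epsilon)$ be the set of all $(P,m,q,T)$ with $(P,m)\in\mathcal M_n$, $q\in\mathcal Q_\epsilon$ and $T$ satisfying (A2). The *level* of a test of independence is a bound on its rejection probability, valid whenever $Y$ is continuous and independent of $X$ and the law of $X$ occurs in $\mathcal M_n$.

Fix an increasing homeomorphism $T_0:\mathbb R\to(0,1)$ that maps $0,\frac12,1$ to $\frac14,\frac12,\frac34$. Fix also a nonzero $C^\infty$ function $k\ge0$ with support in $(\frac14,\frac12)$ and $|k'|\le1$. The logistic law has density-quantile function $q_L(u)=u(1-u)$, and we put

$$\mathcal Q_L=\{b_1q_L+b_2k:\ \tfrac12\le b_1\le1,\ 0\le b_2\le1\}.$$

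We call $r_n$ a *lower bound* over a class if there is $c>0$ such that, for large $n$, every estimator has error exceeding $cr_n$ with probability at least $1/20$ somewhere in the class. It is the *minimax rate* if, in addition, some estimator has error $O_P(r_n)$.

### 4.2. Equivalence of estimation and detection

**Theorem 4.1.** *Let $q_*$ satisfy (A1), let $(\mathcal M_n)$ satisfy (A3), and let $0<r_n\to0$. The following statements are equivalent.*

*(a) There is $\epsilon>0$ such that, for every $\gamma>0$, there are $C<\infty$ and estimators $\widetilde\Lambda_n$ with*
$$\limsup_n\sup_{\mathcal P_n(\epsilon)}\Pr\big(\|\widetilde\Lambda_n-\Lambda^\circ\|_\infty>Cr_n\big)\le\gamma.$$

*(b) There is $\epsilon>0$ such that, for every $\gamma>0$, there are $c>0$ and tests of independence $\varphi_n$ of level $\exp(-c/r_n^2)$ with*
$$\limsup_n\sup_{\mathcal P_n(\epsilon)}\Pr(\varphi_n=0)\le\gamma.$$

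*In particular, $\Lambda^\circ$ has a uniformly consistent estimator on some $\mathcal P_n(\epsilon)$ if and only if independence has a uniformly consistent test against some $\mathcal P_n(\epsilon)$.*

The theorem follows from two reductions, which apply to one distribution at a time.

**Theorem 4.2.** *Assume (A1)–(A3). For every $\gamma>0$ there is $C<\infty$ such that, uniformly over all e-values $\mathcal E$ and all $t>0$,*

$$\Pr\Big(\log\mathcal E\ge t\ \text{ and }\ \|\widehat\Lambda_{\mathcal E}-\Lambda^\circ\|_\infty>C/\sqrt t\Big)\le\gamma+o(1).$$

The constant does not depend on $\mathcal M_n$, and $m=0$ is allowed. Several tests can be combined, since a mixture $\mathcal E=\sum_j\lambda_j\mathcal E_j$ of e-values is an e-value with $\log\mathcal E\ge\log\mathcal E_j+\log\lambda_j$.

For the converse, fix $\alpha\in(0,1/2]$ and put

$$q^\vartheta=(1-\alpha)q+2\alpha\vartheta\,q(\tfrac12)\,k,\qquad0\le\vartheta\le1.$$

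**Theorem 4.3.** *Assume (A1)–(A3). There is $C_1<\infty$ with the following property. For $0<r\le1/C_1$ and $\vartheta=C_1r$, every estimator $\widetilde\Lambda$ yields a rank test of level $\exp\{-1/(16\vartheta^2)\}$, not depending on $(P,m,q,T)$. If*

$$\Pr\big(\|\widetilde\Lambda-\Lambda^\circ\|_\infty>r\big)\le\gamma$$

*under both $(P,m,q^0,T_0)$ and $(P,m,q^\vartheta,T_0)$, then this test has power at least $1-8\gamma-o(1)$ against $(P,m,q,T)$.*

The order $n^{-1/4}$ in (A3) cannot be enlarged in a theorem that covers all classes.

**Theorem 4.4.** *Let $q_*=q_L$ and $0<K_n\to\infty$. There are classes $\mathcal M_n$ with $n\sup_{\mathcal M_n}\|m\|_\infty^4\le K_n$ such that independence has a uniformly consistent test against $\mathcal P_n(1/2)$, but $\Lambda^\circ$ has no uniformly consistent estimator on any $\mathcal P_n(\epsilon)$.*

### 4.3. Asymptotic normality and stronger signals

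The accuracy of $\widehat\Lambda_w$ is governed by

$$\kappa=\sqrt N\,\Big|\int wm\,dP\Big|\Big/\|w\|_2 .$$

**Theorem 4.5.** *Assume (A1)–(A3).*

*(i) We have $\kappa\|\widehat\Lambda_w-\Lambda^\circ\|_\infty=O_P(1)$.*

*(ii) Let $\Lambda$ and $q$ be fixed, let $\kappa\to\infty$ in probability, and let $\|w\|_4/\|w\|_2=O_P(1)$. Then $\kappa(\widehat\Lambda_w-\Lambda^\circ)$ converges weakly in $\ell^\infty[0,1]$ to*

$$\frac{\Lambda^\circ(\cdot)\,\mathbb G(1)-\mathbb G(\cdot)}{\Lambda(1)-\Lambda(0)},\qquad\mathbb G(y)=\int_{T(0)}^{T(y)}\frac{\mathbb B(u)}{q^2(u)}\,du,$$

*where $\mathbb B$ is a standard Brownian bridge.*

For signals larger than $n^{-1/4}$, the higher powers of $m$ matter. They can be corrected for under two further assumptions: the error density is smooth (A4), and the signal is polynomially small but can be estimated at rate $n^{-1/4}$ with vanishing relative error (A5).

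**Theorem 4.6.** *(i) Under (A1), (A2), (A4) and (A5), there is an estimator with error $O_P\{1/(\sqrt n\rho_n)\}$, where $\rho_n$ is the lower bound on $\|m\|_2$ in (A5).*

*(ii) For any sequence of known pairs $(P,m)$ with $|m|\le1$, the sequence $\min\{1,1/(\sqrt n\|m\|_2)\}$ is a lower bound over $q\in\mathcal Q_L$, $T=T_0$.*

## 5. Examples

**Corollary 5.1 (smooth regression).** *Let $P$ be uniform on $[0,1]^d$, let $s>d/2$ and $A\ge2$, and let $0<\rho_n\le n^{-a}$ for some $a>0$. Let $\mathcal M_n$ consist of the centred functions in the unit ball of the Hölder space $C^s$ with $\|m\|_2\ge\rho_n$ and $\|m\|_\infty\le A\rho_n$. Let $(q,T)$ range over (A1), (A2) and (A4), with constants chosen so that $\mathcal Q_L$ is included. Then the minimax rate is*

$$\min\left\{1,\ \frac1{\sqrt n\,\rho_n}+\frac1{n\,\rho_n^{2+d/(2s)}}\right\}.$$

Thus $\Lambda^\circ$ is consistently estimable exactly when $\rho_n\gg n^{-2s/(4s+d)}$, which is Ingster's detection rate. Estimating $m$ with vanishing relative error requires the larger amplitude $n^{-s/(2s+d)}$, by Assouad's lemma applied to the functions $m_\xi$ in the proof.

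The equivalence also preserves sharp constants in a threshold.

**Corollary 5.2 (one relevant covariate among many).** *Let $P$ be uniform on $\{-1,1\}^d$, with $d\to\infty$ and $\log d=o(\sqrt n)$. Let $q_*$ satisfy (A1), and let $\mathcal M_n=\{\rho x_j:j\le d\}$, where $n\rho^2\|q_*'\|^2=2\lambda\log d$ for a fixed $\lambda>0$. If $\lambda>1$, then statement (a) of Theorem 4.1 holds with $r_n=(\log d)^{-1/2}$. If $\lambda<1$, then no estimator is uniformly consistent on any $\mathcal P_n(\epsilon)$.*

The last example lies outside (A3). It shows that a similar phenomenon occurs with a signal of fixed size. For Gaussian covariates, Stein's identity makes the factorization of Section 2 exact, as in Brillinger (1983).

**Proposition 5.3 (dense linear regression).** *Let $X\sim N(0,I_d)$ and $m(x)=\beta^tx$ with $|\beta|=1$, where $d$ may depend on $n$. Suppose that the density-quantile function $\bar q$ of $\Lambda(Y)$ satisfies the lower bound in (A1), and that $F_Y$ satisfies the inequalities in (A2). Then $w(x)=\sum_{i\le N}x^tX_i1_{\{Y_i>0\}}$ gives*

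$$\|\widehat\Lambda_w-\Lambda^\circ\|_\infty=O_P\big(n^{-1/2}+\sqrt d/n\big).$$

*If $n=o(\sqrt d)$, no estimator is uniformly consistent, even if $F_Y=T_0$ and $\varepsilon$ is known to be either standard normal or standard logistic.*

## 6. Conclusions

For signals of size $o(n^{-1/4})$ in $L_4(P)$, and locally uniformly over regular error laws, estimating the transformation and detecting the regression are equivalent problems. The effective sample size for the transformation is the logarithm of the inverse of the best attainable significance level.

The results have some limits. The estimator $\widehat\Lambda_{\mathcal E}$ involves high-dimensional integrals, so the equivalence is statistical rather than computational. We do not claim that the variance in Theorem 4.5 is optimal, and we have not studied finite-sample behaviour. Finally, our upper bounds apply to parametric families, but our lower bounds concern a nonparametric $\Lambda$.

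## Appendix A: Proofs

### A.1. Assumptions

Fix $\delta\in(0,1/4]$, $c_0>0$ and $C_0\ge1$. Put $I_\delta=[\delta/2,1-\delta/2]$ and $c_1=c_0/(4C_0)$.

**(A1)** The density $f$ is positive and twice continuously differentiable on $\mathbb R$, $q\ge c_0$ on $I_\delta$, and
$$|q^{(j)}(u)|\le C_0\{u(1-u)\}^{4/5-j},\qquad 0<u<1,\quad j=0,1,2.$$

**(A2)** $T(0)\ge\delta$, $T(1)-T(0)\ge\delta$ and $T(1)\le1-\delta$.

**(A3)** $n\sup_{(P,m)\in\mathcal M_n}\|m\|_4^4\to0$.

**(A4)** $q$ is infinitely differentiable on $I_\delta$, and $\sup_{I_\delta}|q^{(j)}|\le B_j$ for given constants $B_1,B_2,\dots$

**(A5)** For some $a\in(0,1/2)$ and some $\rho_n$ with $\sqrt n\rho_n\to\infty$, all $(P,m)\in\mathcal M_n$ satisfy $\|m\|_\infty\le n^{-a}$ and $\|m\|_2\ge\rho_n$ for large $n$. Moreover, $\pi(x)=\Pr(Y\le0\mid X=x)$ has a $[0,1]$-valued estimator $\widehat\pi$, based on the first half of the sample, with $\|\widehat\pi-\pi\|_4=O_P(n^{-1/4})$ and $\|\widehat\pi-\pi\|_2=o_P(\rho_n)$.

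Assumption (A1) is a condition of the type used by Chernoff and Savage (1958). It holds for the normal, logistic, extreme value and Student laws, including the Cauchy law. It also restricts the scale of $\varepsilon$, so the size of $m$ is a signal-to-noise ratio.

### A.2. Proofs of the main results

The letters $c,C$ denote positive constants that may change from line to line. We use two standard facts. The total variation distance between product densities $\prod p_i$ and $\prod p_i'$ is at most $\{\sum_i\int(\sqrt{p_i}-\sqrt{p_i'})^2\}^{1/2}$. Also, for an i.i.d. sample and a fixed function $\omega$,

$$E\sup_y\Big|N^{-1/2}\sum_{i\le N}\big(\omega(X_i)1_{\{Y_i\le y\}}-E[\omega(X)1_{\{Y\le y\}}]\big)\Big|\le C\|\omega\|_2 \tag{4}$$

with a universal $C$ (Van der Vaart and Wellner, 1996, Theorem 2.14.1). Under (A1), $f'=(qq')\circ F$ is bounded, so $|F_Y-T|\le C\|m\|_2^2$. Under (A3) it follows that

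$$\sup_y|\widehat F_Y(y)-T(y)|=O_P(n^{-1/2}). \tag{5}$$

Put $\psi=-q'$. By (A1), $\int\psi=0$ and $\int\psi^4\le C$. For functions of $(x,u)$, let $\|\cdot\|_\otimes$ be the norm of $L_2(P\otimes du)$. We say that a law of $(X,U)$, with $X\sim P$ and conditional density $p(u\mid x)$ on $(0,1)$, is *of type $(P,m,q)$* if

$$\|\sqrt p-1-m\psi/2\|_\otimes\le C\|m\|_4^2 .$$

By (A3), samples of size $n$ from two laws of the same type are within $o(1)$ in total variation.

**Lemma A.1.** *Assume (A1) and (A3).*

*(i) The law of $(X,T(Y))$ is of type $(P,m,q)$.*

*(ii) Every conditional density $p=1+m\psi+e$ with $\|e\|_\otimes\le C\|m\|_4^2$ is of type $(P,m,q)$. There is such a density $p=1+\eta$ for which $|\eta|\le1/2$ and $U$ is marginally uniform. We call it the linear law.*

*(iii) The law of $(X_i,\widetilde U_i)_{i\le n}$ is within $o(1)$, in total variation, of that of an i.i.d. sample from any law of type $(P,m,q)$.*

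*Proof.* (i) We have $(\sqrt f)'=-\frac12(\psi\circ F)\sqrt f$ and $(\sqrt f)''=\{(\frac14q'^2+\frac12qq'')\circ F\}\sqrt f$. The latter is bounded in $L_2(\mathbb R)$ by (A1). Substituting $u=F(z)$ and using Taylor's formula in $L_2(\mathbb R)$ gives, for each $x$,

$$\int\big(\sqrt p-1-\tfrac12m\psi\big)^2du=\int\big\{\sqrt f(z-m)-\sqrt f(z)+m(\sqrt f)'(z)\big\}^2dz\le Cm^4 .$$

(ii) For $z\ge-1$ we have $|\sqrt{1+z}-1-z/2|\le\frac12\min(z^2,|z|)$. Take $z=m\psi+e$ and distinguish whether $|e|\le|m\psi|$ or not. This gives

$$|\sqrt p-1-m\psi/2|\le2m^2\psi^2+\tfrac32|e|,$$

which proves the first claim. Next let $\eta_0=m\psi1_{\{|m\psi|\le1/8\}}$ and

$$\eta=\eta_0-\int\eta_0\,du-\int\eta_0\,dP+\iint\eta_0\,dP\,du .$$

Then $|\eta|\le1/2$, and $\eta$ integrates to zero in each variable. The map $\eta_0\mapsto\eta$ is an orthogonal projection that fixes $m\psi$. Hence $\|\eta-m\psi\|_\otimes\le\|\eta_0-m\psi\|_\otimes\le8\|m^2\psi^2\|_\otimes$.

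(iii) The $Y_i$ and the $U_i=T(Y_i)$ have the same ranks. By (i) and (ii), we may therefore assume that $(X_i,U_i)_{i\le n}$ is a sample from the linear law. Given all the $U_j$ and $\widetilde U_j$, the $X_i$ are then independent with $P$-densities $1+\eta(\cdot,U_i)$.

The $\widetilde U_i$ are marginally i.i.d. uniform. If these densities were $1+\eta(\cdot,\widetilde U_i)$ instead, $(X_i,\widetilde U_i)_{i\le n}$ would thus be exactly a sample from the linear law. The squared total variation distance is consequently at most

$$\sum_iE\|\eta(\cdot,U_i)-\eta(\cdot,\widetilde U_i)\|_2^2\le C\|m\|_2^2\sum_{j=1}^n\operatorname{Var}\psi(U^*_{(j)})+Cn\|m\|_4^4 .$$

By (A1),

$$|\psi(u)-\psi(v)|\le C|u^{-1/5}-v^{-1/5}|+C|(1-u)^{-1/5}-(1-v)^{-1/5}|.$$

The moments of the beta distribution satisfy $E[(U^*_{(j)})^{-b}]=(n/j)^b\{1+O(1/j)\}$ for $b=1/5$ and $b=2/5$, uniformly in $j\le n$. Hence $\operatorname{Var}\{(U^*_{(j)})^{-1/5}\}\le Cn^{2/5}j^{-7/5}$. By symmetry, $\sum_j\operatorname{Var}\psi(U^*_{(j)})\le Cn^{2/5}$. Since $\|m\|_2^2=o(n^{-1/2})$, the bound tends to zero. □

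**Lemma A.2.** *Suppose that $0\le q\le C_0$, that $q\ge c_0$ on $I_\delta$, and that (A2) holds. Let $\widehat q=b(q+\zeta)$ for some $b>0$, and let $\Delta=\sup|\widehat F_Y-T|$. Then the estimator (3) satisfies*

$$\|\widehat\Lambda-\mathcal L[q,T]\|_\infty\le C(\|\zeta\|+\Delta).$$

*If $\|\zeta\|$ is small enough, then, uniformly in $y\in[0,1]$,*

$$\int_{\widehat F_Y(0)}^{\widehat F_Y(y)}\frac{b\,du}{\max(\widehat q,c_1\|\widehat q\|)}=\int_{T(0)}^{T(y)}\Big(\frac1q-\frac\zeta{q^2}\Big)du+O(\|\zeta\|^2+\Delta). \tag{6}$$

*Proof.* For small $\|\zeta\|$, the truncation level $c_1\|q+\zeta\|$ lies between a positive constant and $c_0/2$. The integrand on the left of (6) is therefore bounded, and changing the limits of integration costs $O(\Delta)$.

On $I_\delta$ the integrand differs from $1/q-\zeta/q^2$ by at most $C\zeta^2$. Indeed, no truncation occurs where $|\zeta|\le c_0/2$, and elsewhere the difference is at most $C(1+|\zeta|)\le C\zeta^2$. This proves (6). The denominator in (2) is at least $\delta/C_0$, so the first claim follows when $\|\zeta\|+\Delta$ is small. Otherwise it is trivial, since the error is at most one. □

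**Proof of Theorem 4.2.** We first work with a sample $(X_i,U_i)$ from the linear law in place of $(X_i,\widetilde U_i)$. Its likelihood ratio with respect to independence is at most $(3/2)^n$. Thus $\Pr(\log\mathcal E\ge n)\le(3/2)^ne^{-n}$, and we may assume $t\le n$. Since the error is at most one, we may also assume that $t$ exceeds a large constant depending on $\gamma$.

Let $\mathcal F_i=\sigma(\mathbf X,U_1,\dots,U_i)$, so that $w_i$ is $\mathcal F_{i-1}$-measurable. With $e=\eta-m\psi$, put

$$\nu=\sum_im(X_i)w_i,\qquad H^2=\sum_i\|w_i\|^2,\qquad D^2=\sum_i\|e(X_i,\cdot)\|^2 .$$

Since $ED^2\le Cn\|m\|_4^4$, we have $D\le1$ with probability $1-o(1)$.

*Step 1: a large e-value forces $\nu$ to be large.* We use the Hellinger martingale (see Jacod and Shiryaev, 2003, Chapter IV). By construction $\int(1+w_i)^2=1$, so $\int w_i=-\|w_i\|^2/2$. Hence

$$a_i:=E[1+w_i(U_i)\mid\mathcal F_{i-1}]=1-\tfrac12\|w_i\|^2+\langle w_i,\eta(X_i,\cdot)\rangle .$$

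The positive variable $\prod_i\{1+w_i(U_i)\}/a_i=(M_n/M_0)^{1/2}/\prod_ia_i$ has mean one, and $EM_0\le2$. By Markov's inequality, with probability at least $1-\gamma/2$,

$$\tfrac12\log M_n\le C_\gamma+\sum_i\log a_i\le C_\gamma-\tfrac12H^2+\langle\nu,\psi\rangle+HD .$$

If $D\le1$, then $HD\le1+H^2/4$. If moreover $\log\mathcal E\ge t\ge4(C_\gamma+1)$, we obtain

$$\|\psi\|\,\|\nu\|\ge(t+H^2)/4. \tag{7}$$

*Step 2: the noise is small relative to $\nu$.* We have

$$E[u-1_{\{U_i\le u\}}\mid\mathcal F_{i-1}]=m(X_i)q(u)-\int_0^ue(X_i,v)\,dv.$$

Let $\xi_i(u)$ be $u-1_{\{U_i\le u\}}$ minus this conditional mean, so that $|\xi_i|\le1$. Let $Z=\sum_iw_i\otimes\xi_i\in L_2((0,1)^2)$. The triangle and Cauchy–Schwarz inequalities give

$$\big\|\widehat q-\|\nu\|q\big\|\le\|Z\|+HD .$$

For $h>0$, let $Z^h$ be the part of the sum $Z$ over those $i$ with $\sum_{j\le i}\|w_j\|^2\le h$. This condition is $\mathcal F_{i-1}$-measurable, so the terms of $Z^h$ are orthogonal and $E\|Z^h\|^2\le h$. Moreover, $Z^h=Z$ when $H^2\le h$. Splitting according to $2^jt\le t+H^2<2^{j+1}t$ and using Chebyshev's inequality, we get

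$$\Pr\Big(\|Z\|>A\,\frac{t+H^2}{\sqrt t}\Big)\le\sum_{j\ge0}\frac{2^{j+1}t}{A^24^jt}=\frac4{A^2}.$$

Take $A=4/\sqrt\gamma$, and note that $H\le(t+H^2)/\sqrt t$. By (7), outside an event of probability $3\gamma/4+o(1)$, the inequality $\log\mathcal E\ge t$ implies

$$\|\nu\|>0\quad\text{and}\quad\big\|\widehat q-\|\nu\|q\big\|\le C\|\nu\|/\sqrt t .$$

*Step 3: conclusion.* By Lemma A.1(iii), these probability bounds hold for $(X_i,\widetilde U_i)$ under model (1), up to $o(1)$. By (5), $\sup|\widehat F_Y-T|\le C/\sqrt n\le C/\sqrt t$ with probability at least $1-\gamma/4$. Lemma A.2 finishes the proof. □

**Proof of Theorem 4.3.** Put

$$\ell(q)=\mathcal L[q,T_0](\tfrac12)=\int_{1/4}^{1/2}q^{-1}\Big/\int_{1/4}^{3/4}q^{-1}.$$

Passing from $q^0$ to $q^\vartheta$ decreases the integral over $(\frac14,\frac12)$ by at least $c\vartheta$ and leaves the integral over $(\frac12,\frac34)$ unchanged. Both are bounded above and away from zero. We can therefore choose $C_1$ such that $\vartheta=C_1r$ gives

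$$\ell(q^0)-\ell(q^\vartheta)\ge3r. \tag{8}$$

*The test.* Draw independent Bernoulli$(\alpha)$ labels $J_i$, and let $B_i=\operatorname{sign}(\widetilde U_i-\frac12)$. For $\tau\in\{0,\vartheta\}$ form a synthetic sample as follows. If $J_i=0$, set $V_i^\tau=\widetilde U_i$. If $J_i=1$, draw $V_i^\tau$ from the density $1-\tau B_ik'$ on $(0,1)$.

Let $\widehat\ell^{\,\tau}$ be $\widetilde\Lambda(\frac12)$ computed from $(X_i,T_0^{-1}(V_i^\tau))_{i\le n}$. All new draws, including any made by $\widetilde\Lambda$, are independent. The test rejects when

$$\Psi:=\Pr\big(\widehat\ell^{\,0}>\widehat\ell^{\,\vartheta}\mid(X_i,\widetilde U_i,J_i)_{i\le n}\big)\ge3/4 .$$

*Power.* By Lemma A.1(iii), we may assume that $(X_i,\widetilde U_i)$ follows the linear law. Then

$$E[B_i\mid X_i]=2q(\tfrac12)m(X_i)+O(\|e(X_i,\cdot)\|).$$

The pairs $(X_i,V_i^\tau)$ are therefore i.i.d., with conditional density

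$$1+(1-\alpha)\eta-\alpha\tau E[B_i\mid X_i]\,k'=1-m\,(q^\tau)'+e^\tau,\qquad\|e^\tau\|_\otimes\le C\|m\|_4^2 .$$

The function $q^\tau$ satisfies (A1) with modified constants. By Lemma A.1(i) and (ii), each synthetic sample is within $o(1)$ of a sample from $(P,m,q^\tau,T_0)$. By (8), $E\Psi\ge1-2\gamma-o(1)$. Hence $\Pr(\Psi<3/4)\le4E(1-\Psi)\le8\gamma+o(1)$.

*Level.* Suppose that $Y$ is independent of $X$. Condition on the covariates, the labels, and the $\widetilde U_i$ with $J_i=0$. Renumber the remaining indices as $1,\dots,l$. Then $B=(B_1,\dots,B_l)$ is uniform on $\{-1,1\}^l$ and independent of $\widehat\ell^{\,0}$. The test rejects when $B$ lies in some set $\mathcal A$, which we may assume to be nonempty. Write $|\mathcal A|=2^le^{-t}$.

Now draw $B$ uniformly from $\mathcal A$, and let $Q$ be the resulting law of $(V_1^\vartheta,\dots,V_l^\vartheta)$. Under $Q$, the event $\widehat\ell^{\,0}>\widehat\ell^{\,\vartheta}$ has probability at least $3/4$. If $Q$ were uniform, the two estimates would be i.i.d. and this probability would be at most $1/2$. Pinsker's inequality thus gives $\mathrm{KL}(Q\,\|\,\mathrm{unif})\ge1/8$.

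We bound the same divergence from above by a strong data processing argument (compare Ahlswede and Gács, 1976). Let

$$b_i=E[B_i\mid B_1,\dots,B_{i-1}],\qquad b_i'=E[B_i\mid V^\vartheta_1,\dots,V^\vartheta_{i-1}].$$

Then $b_i'=E[b_i\mid V^\vartheta_1,\dots,V^\vartheta_{i-1}]$, so $Eb_i'^2\le Eb_i^2$. Given its predecessors, $V_i^\vartheta$ has density $1-\vartheta b_i'k'$, whose $\chi^2$-divergence from the uniform law is at most $\vartheta^2b_i'^2$. The chain rule and Pinsker's inequality, applied to the law of $B$, give $t\ge\frac12\sum_iEb_i^2$. The chain rule applied to $Q$ now yields

$$\tfrac18\le\mathrm{KL}(Q\,\|\,\mathrm{unif})\le\vartheta^2\sum_iEb_i^2\le2\vartheta^2t .$$

Hence $e^{-t}\le\exp\{-1/(16\vartheta^2)\}$. □

**Proof of Theorem 4.1.** Assume (a), and take $\alpha=\epsilon/4$. For $q\in\mathcal Q_{\epsilon/4}$ and all sufficiently small $\vartheta$, both $q^0$ and $q^\vartheta$ belong to $\mathcal Q_\epsilon$. Theorem 4.3 with $r=Cr_n$ gives (b) on $\mathcal P_n(\epsilon/4)$, since $\gamma$ is arbitrary.

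Assume (b). Let $t=c/r_n^2$, and let $\mathcal E$ be $e^t$ times $\varphi_n$ evaluated at $(X_i,T_0^{-1}(\widetilde U_i))_{i\le n}$. This is an e-value. Under $(P,m,q,T)\in\mathcal P_n(\epsilon)$, Lemma A.1 shows that the argument of $\varphi_n$ is within $o(1)$ of a sample from $(P,m,q,T_0)\in\mathcal P_n(\epsilon)$. Hence $\Pr(\log\mathcal E\ge t)\ge1-\gamma-o(1)$, and Theorem 4.2 gives (a).

Finally, a diagonal argument in $\gamma$ shows that uniformly consistent estimation is equivalent to (a) for some $r_n\to0$. Likewise, uniformly consistent testing is equivalent to (b) for some $r_n\to0$. □

**Proof of Theorem 4.4.** Let $X=(\phi,\sigma,I)$, where $\phi$ and $\sigma$ are fair signs, $I$ is uniform on $\{1,\dots,n^3\}$, and the three are independent. Put $\mu=n^{-1/2}\min(\sqrt{K_n}/4,\,n^{1/8})$. Let $\mathcal M_n$ consist of the functions

$$m=\mu\phi+\sigma\xi_I\sqrt{2\mu b(1+\phi)},\qquad0\le b\le\tfrac14,\quad\xi\in\{-1,1\}^{n^3}.$$

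They are centred and satisfy $n\|m\|_\infty^4\le16n\mu^2\le K_n$.

On $\mathcal Q_{1/2}$ we have $|q'|\le2$, and $f''$ is bounded. A Taylor expansion gives, for large $n$,

$$E[\phi1_{\{Y\le0\}}]=-\mu\,\{q(1-bq')\}(T(0))+O(\mu^{3/2})\le-c\mu .$$

This mean is zero under independence. Since $\sqrt n\mu\to\infty$, the corresponding sample mean gives a uniformly consistent test.

Now fix $\epsilon$ and let $b=\epsilon/2$. The function $F(F^{-1}(u)+z)$ is the flow $\Phi^q_z(u)$ of the equation $\dot u=q(u)$. If $q$ is smooth on $[0,1]$, this flow is smooth in $(z,u)$ and $\partial_u\Phi^q_z>0$. We compare two hypotheses.

Under the first, $q=q_L$, $T=T_0$, and $\xi$ is drawn uniformly at random. The $I_i$ are distinct with probability at least $1-1/n$. On that event, the variables $T_0(Y_i)$ are independent given the covariates. Averaged over $\xi$, the first four powers of $m$ are $\mu\phi$, $2\mu b(1+\phi)+\mu^2$, $O(\mu^2)$ and $O(\mu^2)$. Expanding $\Phi^{q_L}_{-m}$, we find the conditional distribution function

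$$u+\mu b\,q_Lq_L'(u)-\mu\phi\,q_1(u)+O(\mu^2),\qquad q_1=q_L(1-bq_L'), \tag{9}$$

with the remainder bounded in $C^1[0,1]$.

Under the second, $q=q_1\in\mathcal Q_\epsilon$, $m=\mu\phi$, and $T=G\circ T_0$, where $G(u)=u+\mu bq_Lq_L'(u)$. For large $n$, $G$ is an increasing diffeomorphism of $[0,1]$ and (A2) holds. The conditional distribution function of $T_0(Y)$ is $\Phi^{q_1}_{-\mu\phi}(G(u))$, which also has expansion (9).

The two conditional densities are bounded below and differ by $O(\mu^2)$. The total variation distance between the hypotheses is therefore $O(\sqrt n\mu^2+1/n)\to0$. However, $\Lambda^\circ(\frac12)$ equals $\frac12$ under the first and tends to $\ell(q_1)$ under the second. We have $\ell(q_1)>\frac12$, because $q_1<q_L$ on $(\frac14,\frac12)$ and $q_1>q_L$ on $(\frac12,\frac34)$. □

**Proof of Theorem 4.5.** Condition on the first half of the sample. The estimator is unchanged when $w$ is multiplied by a nonzero constant, so we may take $\|w\|_2=1$ and $\int wm\,dP\ge0$. By Lemma A.1(iii), we may study $S$ under the linear law. There,

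$$\|ES-\kappa q\|\le\sqrt N\|e\|_\otimes=o(1),\qquad E\|S-ES\|^2\le1 .$$

Thus $Z=S-\kappa q$ is $O_P(1)$ in $L_2(0,1)$. Also $\kappa\le\sqrt N\|m\|_2=o(\sqrt n)$. Part (i) follows from (5) and Lemma A.2 with $b=\kappa$.

For (ii), the covariance function of $S$ is $u\wedge v-uv+O(\|w\|_4^2\|\eta\|_\otimes)$, which converges to that of $\mathbb B$. The bound on $\|w\|_4$ gives Lyapunov's condition for $\langle S,g\rangle$, for each $g\in L_2(0,1)$. Since $1+\eta\le3/2$, we also have $\operatorname{Var}\langle S,g\rangle\le\frac32\operatorname{Var}\langle\mathbb B,g\rangle$, which gives tightness of $S-ES$. Hence $Z$ converges weakly to $\mathbb B$ in $L_2(0,1)$.

On $I_\delta$, the function $\zeta=|q+Z/\kappa|-q$ equals $Z/\kappa+O(Z^2/\kappa^2)$. The left side of (6) therefore equals

$$\Lambda(y)-\Lambda(0)-\kappa^{-1}\int_{T(0)}^{T(y)}Zq^{-2}\,du+o_P(\kappa^{-1}),$$

uniformly in $y$. Dividing by its value at $y=1$ gives the result. □

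**Proof of Theorem 4.6.** (i) Let $v$ be the proportion of nonpositive responses in the first half of the sample, and condition on that half. Put $\sigma=\|\widehat\pi-v\|_2$. The function $\pi=F(\Lambda(0)-m)$ is a bi-Lipschitz function of $m$, and $v=\int\pi\,dP+O_P(n^{-1/2})$. By (A5), with probability tending to one,

$$c\rho_n\le\sigma\le Cn^{-a},\qquad\|\pi-v\|_2\le C\sigma,\qquad\|\pi-v\|_\infty\le Cn^{-a}.$$

*Expansion.* Define $h=q/q(v)$ and

$$T^*(y)=F\big(\Lambda(y)-\Lambda(0)+F^{-1}(v)\big),\qquad G(u,z)=F\big(F^{-1}(u)+F^{-1}(z)-F^{-1}(v)\big).$$

Then $\Lambda^\circ=\mathcal L[h,T^*]$ and $\Pr(Y\le y\mid X)=G(T^*(y),\pi(X))$. Also $T^*-T=o_P(1)$ uniformly on $[0,1]$. With probability tending to one, $I=T^*([0,1])$ is thus an interval of length at least $\delta/2$, contained in $[3\delta/4,1-3\delta/4]$. It contains $v=T^*(0)$.

We have $\partial_zG=h(G)/h(z)$ and $G(u,v)=u$. Choose an integer $K\ge1/a$. Taylor's formula gives

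$$G(u,\pi)=\sum_{j=0}^KG_j^h(u)(\pi-v)^j+O(1/n),\qquad u\in I.$$

Here $G_0^h(u)=u$, $G_1^h=h$, and each further $G_j^h(u)$ is a fixed polynomial in the derivatives of $h$ of order less than $j$ at $u$ and at $v$. For $l=0,1$, put $\omega_l=(\widehat\pi-v)^l$ and $c_{lj}=\int\omega_l(\pi-v)^jdP$. Then

$$A_l(y):=E[\omega_l(X)1_{\{Y\le y\}}]=\sum_{j\le K}c_{lj}G_j^h(T^*(y))+O(\sigma^l/n).$$

The coefficients satisfy, for $j\ge2$,

$$\begin{aligned}
&c_{00}=1,&&c_{01}=O_P(n^{-1/2}),&&|c_{0j}|\le C\sigma^2,\\
&|c_{10}|\le\sigma,&&c_{11}=\sigma^2\{1+o_P(1)\},&&|c_{1j}|\le C\sigma^2n^{-a}.
\end{aligned}\tag{10}$$

*The estimator.* Let $\widehat A_l$ and $\widehat\sigma^2$ be the empirical versions of $A_l$ and $\sigma^2$ on the second half. Let $\widehat c_{lj}$ be the second-half average of

$$\omega_l\big\{(\widehat\pi-v)^j+j(\widehat\pi-v)^{j-1}(1_{\{Y\le0\}}-\widehat\pi)\big\},$$

where the second term is absent for $j=0$. Its bias is at most $C\sigma^l\|\widehat\pi-\pi\|_4^2$ and its variance is at most $C\sigma^{2l}/n$. By (A5) and (4), both $\widehat c_{lj}-c_{lj}$ and $\sup|\widehat A_l-A_l|$ are $O_P(\sigma^ln^{-1/2})$. Also $\widehat\sigma/\sigma\to1$ in probability, since $\operatorname{Var}\widehat\sigma^2\le\sigma^2/N$ and $n\sigma^2\to\infty$.

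Choose $(\widetilde h,\widetilde T)$ to minimize, up to $1/n$,

$$\max_{l=0,1}\ \widehat\sigma^{-l}\sup_{y\in[0,1]}\Big|\widehat A_l(y)-\sum_{j\le K}\widehat c_{lj}G_j^{\widetilde h}(\widetilde T(y))\Big|.$$

Here $\widetilde h=\widetilde q/\widetilde q(v)$ with $\widetilde q$ satisfying (A1) and (A4), and $\widetilde T:[0,1]\to I_\delta$ is continuous. A countable dense set of candidates makes the choice measurable. The estimator is $\mathcal L[\widetilde h,\widetilde T]$.

*Its error.* The criterion is $O_P(n^{-1/2})$ at $(h,T^*)$, and the functions $G_j^{\widetilde h}$ are uniformly bounded. Hence

$$\sup_y\Big|\sum_{j\le K}c_{lj}\big\{G_j^{\widetilde h}(\widetilde T(y))-G_j^h(T^*(y))\big\}\Big|=O_P(\sigma^ln^{-1/2}),\qquad l=0,1. \tag{11}$$

Let $\Delta=\sup_{[0,1]}|\widetilde T-T^*|$, $D_0=\sup_I|\widetilde h-h|$ and $D_K=\|\widetilde h-h\|_{C^K(I)}$. Each difference in braces is at most $C\min(1,\Delta+D_K)$ in absolute value. By (10), the case $l=0$ of (11) gives

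$$\Delta\le O_P(n^{-1/2})+C\sigma^2D_K .$$

The case $l=1$, divided by $c_{11}$, then gives

$$D_0\le C\Delta/\sigma+Cn^{-a}D_K+O_P\{1/(\sigma\sqrt n)\}\le Cn^{-a}D_K+O_P\{1/(\sigma\sqrt n)\}.$$

On $I$, the Landau–Kolmogorov inequality states that $\|g\|_{C^K}\le C\|g\|_{C^0}^{1-K/L}\|g\|_{C^L}^{K/L}$. With $L\ge K/a$ and (A4), it yields $D_K\le CD_0^{1-a}$. By Young's inequality, $Cn^{-a}D_0^{1-a}\le D_0/2+C'/n$.

Therefore $D_0$ and $n^{-a}D_K$, and hence $\Delta$, are $O_P\{1/(\sqrt n\rho_n)\}$. The error of $\mathcal L[\widetilde h,\widetilde T]$ is at most $C(D_0+\Delta)$ once these quantities are small, which proves (i).

(ii) Take $q=q_L+\vartheta k$. The conditional density of $T_0(Y)$ is $p_\vartheta=\partial_u\Phi^q_{-m}(u)$. It is smooth and positive on the compact set of $(u,m,\vartheta)\in[0,1]\times[-1,1]\times[0,1]$, and equals one when $m=0$. Hence $|\sqrt{p_\vartheta}-\sqrt{p_0}|\le C\vartheta|m|$.

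For $\vartheta=c\min\{1,1/(\sqrt n\|m\|_2)\}$ with $c$ small, the two samples are within $1/2$ in total variation. The values of $\Lambda^\circ(\frac12)$ differ by at least a constant times $\vartheta$, as in (8). Le Cam's two-point argument finishes the proof. □

**Proof of Corollary 5.1.** Write $\rho=\rho_n$, and fix $b$ with $1/4<b<s/(2s+d)$, which is possible since $s>d/2$. By passing to subsequences, we can treat two cases separately.

Suppose that $\rho>n^{-b}$. The claimed rate is then of order $1/(\sqrt n\rho)$. By (A4), $\pi$ has bounded $C^s$-norm, so it can be estimated with $L_4$-error $O_P(n^{-s/(2s+d)})$ (Stone, 1982). Thus (A5) holds, after decreasing $a$. Theorem 4.6 gives both bounds.

Suppose that $\rho\le n^{-b}$, so that (A3) holds.

*Upper bound.* We may assume that $\sqrt n\rho\to\infty$, since the bound is trivial along subsequences where $\sqrt n\rho$ is bounded. Let $\Pi$ be the orthogonal projection onto the centred piecewise polynomials of degree less than $s$ on a regular grid. We can choose the grid so that this space has dimension $p\le C\rho^{-d/s}$ and $\|m-\Pi m\|_2\le\rho/2$. With an orthonormal basis $(\phi_j)$ of the space, put

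$$w=\sum_{j\le p}\phi_j\,N^{-1}\sum_{i\le N}\phi_j(X_i)1_{\{Y_i>0\}} .$$

Then $E\|w\|_2^2\le C\rho^2+p/N$. Moreover, $\int wm\,dP=N^{-1}\sum_{i\le N}\Pi m(X_i)1_{\{Y_i>0\}}$ has mean $q(T(0))\|\Pi m\|_2^2+O(\rho^3)\ge c\rho^2$ and variance at most $C\rho^2/n$. Therefore

$$1/\kappa=O_P\big\{1/(\sqrt n\rho)+\sqrt p/(n\rho^2)\big\},$$

and Theorem 4.5(i) applies.

*Lower bound.* Take a smooth $g$ supported in $(0,1)^d$ with $\int g=0$, $\int g^2=1$ and $|g|\le2$. Let $M=\lfloor c\rho^{-1/s}\rfloor$ and $p=M^d$. For $c$ small, the functions

$$m_\xi(x)=\rho\sum_{j\in\{0,\dots,M-1\}^d}\xi_j\,g(Mx-j),\qquad\xi_j=\pm1,$$

belong to $\mathcal M_n$. Let $\psi=-q_L'$, and let $L$ be the average over $\xi$ of $\prod_i\{1+m_\xi(X_i)\psi(U_i)\}$. Under independence,

$$EL^2=E_{\xi,\xi'}\Big(1+\|\psi\|^2\rho^2p^{-1}\sum_j\xi_j\xi_j'\Big)^n\le\exp(Cn^2\rho^4/p).$$

Suppose that an estimator has error at most $r\le1/C_1$ with probability at least $19/20$ throughout the class. Apply Theorem 4.3 with $q=q_L$ and $\alpha=1/2$, so that $q^0,q^\vartheta\in\mathcal Q_L$. By Lemma A.1, for large $n$ the resulting test has power at least $1/2$ against the law with density $L$. The Cauchy–Schwarz inequality gives $1/4\le\exp(-c/r^2)EL^2$. Hence $r\ge c\min\{1,\sqrt p/(n\rho^2)\}$. Theorem 4.6(ii) supplies the other term. □

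**Proof of Corollary 5.2.** Assumption (A3) holds because $\log d=o(\sqrt n)$.

Let $\lambda>\lambda'>\lambda''>1$. By approximating $-q_*'/\|q_*'\|$, choose a bounded centred $g$ with $\|g\|=1$, and an $\epsilon>0$, such that $\langle g,-q'\rangle\ge(\lambda'/\lambda)^{1/2}\|q_*'\|$ on $\mathcal Q_\epsilon$. Reject independence when

$$\max_jn^{-1/2}\sum_iX_{ij}\,g(\widetilde U_i)>\sqrt{2\lambda''\log d}.$$

By Bernstein's inequality and a union bound, the level is at most $d^{1-\lambda''+o(1)}$. Under the linear law with $m=\rho x_j$, the $j$th statistic has mean at least $\sqrt{2\lambda'\log d}-o(1)$ and bounded variance. The power therefore tends to one, and Theorem 4.1 applies.

Let $\lambda<\lambda'<1$ and $q=q_*$. For $m=\rho x_j$, the linear law has $\eta=x_j\eta_*(u)$ with $\eta_*$ not depending on $j$. Under independence and given the $U_i$, the likelihood ratios $L_j=\prod_i\{1+X_{ij}\eta_*(U_i)\}$ are i.i.d. with mean one.

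Under the $j$th alternative, $\log L_j$ has mean $\frac12n\rho^2\|q_*'\|^2\{1+o(1)\}=\{\lambda+o(1)\}\log d$ and variance $O(\log d)$. Under independence, the truncated ratio $L_j'=L_j1_{\{L_j\le d^{\lambda'}\}}$ thus satisfies $E(L_j-L_j')\to0$. The conditional variance of $d^{-1}\sum_jL_j'$ is at most $d^{\lambda'-1}$. Consequently $d^{-1}\sum_jL_j\to1$ in $L_1$. By Lemma A.1 no rank test is uniformly consistent, and Theorem 4.3, used as in the proof of Theorem 4.1, rules out uniformly consistent estimation. □

**Proof of Proposition 5.3.** Let $U=F_Y(Y)$, so that $\Lambda^\circ=\mathcal L[\bar q,F_Y]$. The law of $\Lambda(Y)$ is a convolution with the standard normal law. Hence $\bar q\le1$, and its Fisher information $\|\bar q'\|^2$ is at most one. Conditioning on $\varepsilon$ and integrating over $X$ gives

$$E\big[X(u-1_{\{U\le u\}})\big]=\beta\,\bar q(u). \tag{12}$$

Thus $\widehat\beta=N^{-1}\sum_{i\le N}X_i1_{\{Y_i>0\}}$ satisfies $E(\widehat\beta^t\beta)\ge c_0$, $\operatorname{Var}(\widehat\beta^t\beta)\le1/N$ and $E|\widehat\beta|^2\le1+d/N$. It follows that $1/\kappa=O_P(n^{-1/2}+\sqrt d/n)$.

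Normalize $w$ as in the proof of Theorem 4.5. Let $S^0$ be $S$ with $U_i$ in place of $\widetilde U_i$. By (4) and (12), $\sup|S^0-\kappa\bar q|=O_P(1)$.

Let $\tau(u)$ be the order statistic of the second-half $U_i$ with index $\#\{j:U_{(j)}^*\le u\}$, and zero if this index is zero. Then $1_{\{\widetilde U_i\le u\}}=1_{\{U_i\le\tau(u)\}}$ and $\Delta=\sup_u|\tau(u)-u|=O_P(n^{-1/2})$. Since $w$ is centred, $S=S^0\circ\tau+o_P(1)$ uniformly. Young's convolution inequality gives $\|\bar q\circ\tau-\bar q\|\le2\Delta\|\bar q'\|$. As $\kappa\le\sqrt N$, we obtain $\|S-\kappa\bar q\|=O_P(1)$. Lemma A.2 gives the upper bound.

For the lower bound, let $L_\beta$ be the density of $(X,U)$ with respect to the product of its marginals. It is square integrable for normal errors by direct calculation. The same holds for logistic errors, because $e^{-|z'|}\le f(z-z')/f(z)\le e^{|z'|}$. Expanding in Hermite polynomials of $\beta^tX$ gives, under independence,

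$$E[L_\beta L_{\beta'}]=1+\sum_{j\ge1}\lambda_j(\beta^t\beta')^j\le1+C|\beta^t\beta'|,$$

where $\lambda_j\ge0$ and $\sum_j\lambda_j<\infty$. Let $\beta$ and $\beta'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. The second moment of the averaged likelihood ratio of the sample is at most $E\exp(Cn|\beta^t\beta'|)$, which tends to one when $n=o(\sqrt d)$.

For both error laws, the averaged sample law is therefore within $o(1)$ of the same product law. The two functions $\Lambda^\circ$ are different. Otherwise the convolution of the logistic and normal densities would coincide with a normal density on an interval. By analyticity it would then be normal, which its tails rule out. □
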